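\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\title[Minimax selection of SEM for jump-diffusion processes]{Minimax selection between nested structural equation models for jump-diffusion processes with highly active jumps}
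\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine how small a misspecification can be detected when one of two nested structural equation models for jump-diffusion processes is selected from $n$ observations on a fixed interval. The coefficients are Lipschitz, both models obey the same bound on the jump activity, and the larger model is identifiable with free volatilities inside each independent latent block. For activity index $r\in(1,2)$, the minimax separation is $n^{-1/2}$ if the smaller model restricts only loadings, $n^{-3(2-r)/(8-2r)}$ if it splits blocks into independent ones with free volatilities, and $(n\log n)^{-(2-r)/2}$ if it restricts the volatilities of its blocks. A parallel result holds for finite activity with intensity up to $n^{\kappa}$, $1/2<\kappa<1$. When the models differ only in the independence of two scalar latent processes, we find the exact limit of the minimax risk. In this case selection is polynomially easier than estimation, and the quasi-Bayesian information criterion (QBIC) of Kusano and Uchida misses the optimal separation by a power of $n$.
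\end{abstract}
\maketitle

\section{Introduction}
We consider the limits of model selection in structural equation modeling (SEM) when the latent variables are jump-diffusion processes. We start with the model. Kusano and Uchida \cite{KU} describe two observable processes by
\begin{align*}
X_{1,t}=\Lambda_1\xi_t+\delta_t,\qquad X_{2,t}=\Lambda_2\eta_t+\varepsilon_t,\qquad \Psi\eta_t=\Gamma\xi_t+\zeta_t,
\end{align*}
where $\xi,\delta,\varepsilon,\zeta$ are independent latent jump-diffusions and $\Psi$ is invertible. Stacking the observable processes into $X_t\in\R^p$ and these four latent processes into $S_t\in\R^d$ gives
\begin{align*}
X_t=AS_t,\qquad A=\begin{pmatrix}\Lambda_1&\mathbb{I}&0&0\\ \Lambda_2\Psi^{-1}\Gamma&0&\mathbb{I}&\Lambda_2\Psi^{-1}\end{pmatrix}.
\end{align*}
We call $A$ the loading matrix. Its particular form will not be needed. The latent process solves
\begin{align}
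dS_t=a(S_{t-})dt+\Phi^{1/2}dW_t+\int_E c(S_{t-},z)\{\mathsf p(dt,dz)-F(dz)dt\},\qquad S_0=x_0,\label{sde}
\end{align}
where $W$ is a standard Wiener process and $\mathsf p$ is an independent Poisson random measure with a $\sigma$-finite intensity $F$ on a Euclidean space $E$. The quantities $a,c,F$ and the non-random vector $x_0$ are unknown. The volatility matrix of $X$ is $\Sigma=A\Phi A^{\top}$. The data are $X_{t_j}$, $0\le j\le n$, with $t_j=j/n$.

A candidate Model $m$ consists of a set $\cA_m$ of $p\times d_m$ loading matrices, a partition $\cB_m$ of $\{1,\ldots,d_m\}$ into blocks, and a set $\cC_m$ of block-diagonal volatility matrices. It asserts that $A\in\cA_m$, that $\Phi\in\cC_m$, and that \eqref{sde} splits into separate equations for the blocks, driven by independent noises. The general model of \cite{KU} has four blocks, and the process simulated there has independent scalar components. Allowing two error processes to be dependent amounts to merging their blocks.

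Schwarz-type criteria for high-frequency data were developed by Eguchi and Masuda \cite{EM18}, who recently made them robust to finite-activity jumps \cite{EM26}. For SEM, Kusano and Uchida \cite{KU} built a QBIC on the truncation method of Shimizu and Yoshida \cite{SY} and Mancini \cite{Man}. They proved its consistency for a fixed law with finite jump activity. It is then natural to ask how close a misspecified model may be to the truth, and how active the jumps may be, before every selection rule fails.

The corresponding estimation problem is well understood. For jumps of activity index $r\in(1,2)$, the minimax rate is $(n\log n)^{-(2-r)/2}$. This was shown by Jacod and Rei{\ss} \cite{JR} for a variance and by Papagiannouli \cite{Pap} for a covariance. A rule that estimates $\Sigma$ and measures its distance from each model inherits this rate. However, an SEM also restricts the directions in which $X$ can jump, and we determine how much this restriction is worth.

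For nested models satisfying the Lipschitz, activity and identifiability conditions of Section \ref{notation}, we prove that exactly three separation rates occur (Theorem \ref{three}). Two of them are the parametric rate and the Jacod--Rei{\ss} rate. The remaining one, $n^{-3(2-r)/(8-2r)}$, lies strictly between them and governs the familiar question of whether to allow correlated errors. Its origin is as follows. Small common jumps can cancel a Brownian covariance. In doing so they create a mixed fourth cumulant, which has a fixed sign and which independent processes cannot reproduce. Our main result is the exact limit of the minimax risk at this rate for two scalar latent processes (Theorem \ref{exact}). The loadings, the drifts and the state-dependent jumps are unknown under both models. We also show that QBIC fails at a polynomially larger separation, and we give a criterion that attains all three rates up to the square root of its penalty.

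Several ingredients come from earlier work. Pierre \cite{Pie} showed that mixed fourth moments decide the independence of infinitely divisible variables. Rei{\ss} \cite{Rei} and Carpentier, Duval and Mariucci \cite{CDM} studied tests for the presence of jumps in a scalar L\'evy process. The latter paper, the closest to our lower bound, shows up to constants that the fourth cumulant controls the distance between symmetric small jumps and Gaussian noise. Tests for common jumps of fixed size are due to Jacod and Todorov \cite{JT09}. Our statistics combine local empirical characteristic functions \cite{JT14}, spectral weights \cite{BR}, and the fact that derivatives of a log-characteristic function inherit a latent linear structure \cite{Yer}. Lemma \ref{JRupper} and Proposition \ref{JRlower} adapt the arguments of \cite{JR}. To our knowledge, the classification, the optimality of the intermediate rate for this problem, and the exact risk are new.

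Section \ref{notation} lists the notation and assumptions. Section \ref{main} states the results, Section \ref{examples} applies them to two examples, and Section \ref{proofs} contains the proofs.

\section{Notation and Assumptions}\label{notation}
For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, and $|\cdot|$ and $\dist$ are the associated norm and distance. The operator norm of a matrix is $\|\cdot\|$, and $\|\cdot\|_2$ is the $L^2$-norm of a random variable. The linear map $A^{\otimes k}$ sends $z^{\otimes k}$ to $(Az)^{\otimes k}$, so that $A^{\otimes2}\Phi=A\Phi A^\top$. We write $e_k$ for the coordinate vectors, $\partial^k f$ for the tensor of $k$-th derivatives of $f$, and $\cN$ for the standard normal distribution function.

Let $V_m$ be the set of vectors in $\R^{d_m}$ supported in a single block of $\cB_m$, and let
\begin{align*}
\cD_m^k=\mathrm{span}\{z^{\otimes k}:z\in V_m\},\qquad k=2,4.
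\end{align*}
These are the symmetric tensors whose entries vanish unless all indices lie in one block. Put
\begin{align*}
\cS_m=\{A\Phi A^\top:A\in\cA_m,\ \Phi\in\cC_m\},\qquad
\bar\cS_m=\{A\Phi A^\top:A\in\cA_m,\ \Phi\in\cD^2_m\}.
\end{align*}
Let $\nu_x$ be the image of $F$ under $c(x,\cdot)$, with the origin removed. Under Model $m$ it is carried by $V_m$.

Fix $L,K>0$, $r\in[0,2)$ and $\kappa\ge0$ such that
\begin{align*}
\gamma=1-\frac r2-\kappa\in\Bigl(0,\frac12\Bigr).
\end{align*}
\begin{enumerate}
\item[\bf{[A1]}] $|x_0|\le L$, $|a(0)|^2+\int|c(0,z)|^2F(dz)\le L$, and for all $x,x'$,
\begin{align*}
|a(x)-a(x')|^2+\int|c(x,z)-c(x',z)|^2F(dz)\le L|x-x'|^2.
\end{align*}
\item[\bf{[A2]}] $\sup_x\int(|z|^r\wedge1)\nu_x(dz)\le K_n$, where $K_n=Kn^\kappa$.
\item[\bf{[B]}] There are finitely many candidates. For each $m$, the sets $\cA_m$ and $\cC_m\subset\cD_m^2$ are non-empty and compact. Every $A\in\cA_m$ has rank $p$ and satisfies $Az\ne0$ for $z\in V_m\setminus\{0\}$. Every $\Phi\in\cC_m$ is positive definite.
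\end{enumerate}
We denote by $\cP_{m,n}$ the class of laws of Model $m$ that satisfy {\bf[A1]} and {\bf[A2]}. For the comparison of two nested models we use two more conditions.
\begin{enumerate}
\item[\bf{[C1]}] $\cA_1\subset\cA_2$, the set $\cA_2$ is connected, $V_1\subset V_2$, and $\cS_1\neq\cS_2$. The set $\cC_2$ is convex and $\cC_1=\cC_2\cap\cK$, where $\cK$ is an affine subspace of $\cD_1^2$. Some $\Phi_*\in\cK$ is an interior point of $\cC_2$ relative to $\cD_2^2$.
\item[\bf{[C2]}] There is $\chi>0$ such that
\begin{align*}
|A^{\otimes2}\Phi-A'^{\otimes2}\Phi'|\ge\chi(|A-A'|+|\Phi-\Phi'|)
\end{align*}
for all $A,A'\in\cA_2$ and all $\Phi,\Phi'\in\cD_2^2$ with $\dist(\Phi,\cC_2)\le\chi$.
\end{enumerate}

\begin{remark}
The coefficients allowed in \cite{KU} satisfy {\bf[A1]} and {\bf[A2]} for large enough $L$ and $K$, once the compensator is absorbed into the drift. For $\kappa=0$, {\bf[A2]} is the activity bound of \cite{JR}. For $r=0$, it says that the jumps have finite activity with intensity at most $K_n$.
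\end{remark}

\begin{remark}\label{jac}
Condition {\bf[C2]} requires Model 2 to be identifiable when the volatility matrix of each of its blocks is free. Suppose that $A=A(\vartheta)$ is $C^1$ and that the Jacobian of $(\vartheta,\Phi)\mapsto A^{\otimes2}\Phi$, $\Phi\in\cD^2_2$, is injective at some point. Then {\bf[C2]} holds if $\cA_2$ and $\cC_2$ correspond to small closed balls around that point. Indeed, the difference in {\bf[C2]} equals $(A^{\otimes2}-A'^{\otimes2})\Phi+A'^{\otimes2}(\Phi-\Phi')$. This is the Jacobian applied to $(\vartheta-\vartheta',\Phi-\Phi')$, up to a small multiple of the norm of that vector.
\end{remark}

\section{Main results}\label{main}
For two nested models and $s>0$, define the minimax selection risk
\begin{align*}
\cR_n(s)=\inf_{\hat m}\Bigl\{\sup_{\PP\in\cP_{1,n}}\PP(\hat m=2)+\sup_{\PP\in\cP_{2,n}:\,\dist(\Sigma,\cS_1)\ge s}\PP(\hat m=1)\Bigr\},
\end{align*}
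where $\hat m$ ranges over all measurable functions of the data with values in $\{1,2\}$, and $\sup\emptyset=0$. A rule that ignores the data has risk at most one. Under {\bf[C1]}, the pair is of exactly one of the following types.
\begin{itemize}
\item Type 1: $\cK=\cD_1^2=\cD_2^2$. Model 1 restricts only the loadings.
\item Type 2: $\cK=\cD_1^2\ne\cD_2^2$. Model 1 splits some blocks and leaves the volatilities of its own blocks free.
\item Type 3: $\cK\ne\cD_1^2$. Model 1 restricts the volatilities of its own blocks.
\end{itemize}
Types 2 and 3 may also involve restrictions on the loadings. Set
\begin{align*}
\alpha_n=K_nn^{r/2-1}=Kn^{-\gamma},\qquad \beta=\frac{2-r}{4-r}
\end{align*}
and
\begin{align*}
v_{1,n}=n^{-1/2},\qquad v_{2,n}=\alpha_n^{1-\beta}n^{-\beta/2},\qquad v_{3,n}=\alpha_n(\log n)^{r/2-1}.
\end{align*}
Consecutive rates differ by a positive power of $n$. In the two principal cases their orders are as follows.
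\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
&$v_{1,n}$&$v_{2,n}$&$v_{3,n}$\\\hline
$\kappa=0$, $1<r<2$&$n^{-1/2}$&$n^{-3(2-r)/(8-2r)}$&$(n\log n)^{-(2-r)/2}$\\
$r=0$, $1/2<\kappa<1$&$n^{-1/2}$&$n^{\kappa/2-3/4}$&$n^{\kappa-1}/\log n$
\end{tabular}
\end{center}

\begin{theorem}\label{three}
Assume {\bf[B]}, {\bf[C1]} and {\bf[C2]}, and let the pair be of Type $i$. As $n\to\infty$,
\begin{align*}
\cR_n(s_n)\longrightarrow\begin{cases}1&\text{if }s_n/v_{i,n}\to0,\\ 0&\text{if }s_n/v_{i,n}\to\infty.\end{cases}
\end{align*}
\end{theorem}

We next describe the whole transition for the basic pair of Type 2. After relabeling the latent coordinates, it is specified as follows.
\begin{enumerate}
\item[\bf{[C3]}] $\cA_1=\cA_2$, $\cK=\cD_1^2$, and $\cB_2$ is obtained from $\cB_1$ by merging the blocks $\{1\}$ and $\{2\}$.
\end{enumerate}
The other blocks may have any size. Let $\cR_n^*(s)$ be defined like $\cR_n(s)$, with the condition $|\Phi_{12}|\ge s$ in place of $\dist(\Sigma,\cS_1)\ge s$. Define
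\begin{align}
\cI(A,\Phi)=\frac1{24}\min\Bigl\{\bigl|(\Sigma^{-1/2}A)^{\otimes4}H\bigr|^2:H\in\cD_2^4,\ H_{1122}=1\Bigr\},\qquad \cI_*=\min_{\cA_1\times\cC_1}\cI.\label{info}
\end{align}

\begin{theorem}\label{exact}
Assume {\bf[B]} and {\bf[C1]}--{\bf[C3]}. Then $\cI_*>0$, and for every $t>0$,
\begin{align*}
\lim_{n\to\infty}\cR_n^*(t\,v_{2,n})=2\,\cN\Bigl(-\frac{\tau(t)\sqrt{\cI_*}}{2}\Bigr),\qquad \tau(t)=2^{r/(2-r)}\,t^{(4-r)/(2-r)}.
\end{align*}
\end{theorem}

\begin{remark}
In this setting $\Phi_{12}$ cannot be estimated over $\cP_{2,n}$ at a rate faster than $v_{3,n}$. This follows from Proposition \ref{JRlower} with $z=(e_1+e_2)/\sqrt2$. Thus the correct model can be selected when the covariance is polynomially smaller than its minimax estimation error.
\end{remark}

We now compare these limits with QBIC. Write $Y_j=\sqrt n(X_{t_j}-X_{t_{j-1}})$. For $D>0$ and $\rho\in[0,1/2)$, the truncated quasi-log-likelihood is
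\begin{align*}
\mathbf H_n(\Sigma')=-\frac12\sum_{j=1}^n\bigl(Y_j^\top\Sigma'^{-1}Y_j+\log\det\Sigma'\bigr)\mathbf 1_{\{|Y_j|\le Dn^{1/2-\rho}\}}.
\end{align*}
The QBIC of \cite{KU} is $-2\max_{\cS_m}\mathbf H_n+q_m\log n$, where $q_m$ is the number of parameters of Model $m$. For a nested pair we take $q_1<q_2$.

\begin{theorem}\label{qbic}
Assume {\bf[B]}, {\bf[C1]} and {\bf[C2]}, and let the pair be of Type 2 or 3. There are $c_0>0$ and, for large $n$, laws $\PP_n\in\cP_{2,n}$ with $\dist(\Sigma,\cS_1)\ge c_0\alpha_n$, under which
\begin{align*}
\max_{\cS_2}\mathbf H_n-\max_{\cS_1}\mathbf H_n=O_p(1)
\end{align*}
for every $D>0$ and $\rho\in[0,1/2)$. Hence QBIC selects the misspecified Model 1 with probability tending to one, and this remains true if $\log n$ is replaced by any sequence tending to infinity.
\end{theorem}

For Type 2, the loss is at least of order $\alpha_n/v_{2,n}=(\sqrt n\alpha_n)^\beta$. The laws $\PP_n$ depend on $n$, so there is no conflict with \cite{KU}. Like all laws in our lower bounds, they have finite jump activity.

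Finally, we construct a criterion for arbitrary candidates. Cut $\{1,\ldots,n\}$ into windows $J$ of consecutive integers with $\ell_n\le|J|\le2\ell_n$, where $\ell_n=\lceil\sqrt n(\log n)^2\rceil\wedge n$. Put
\begin{align*}
\hat\varphi_J(u)=\frac1{|J|}\sum_{j\in J}e^{\ii u^\top Y_j},\qquad \hat\psi(u)=-\sum_J\frac{|J|}n\log\bigl(|\hat\varphi_J(u)|\vee n^{-1}\bigr).
\end{align*}
Let $f$ be a smooth even probability density on $\R^p$, supported in the unit ball, whose Fourier transform $w(y)=\int\cos(u^\top y)f(u)du$ is non-negative. The convolution of a smooth even density of small support with itself is an example. Define
\begin{align}
\hat G^{(2)}=\int\hat\psi(u)\,\partial^2f(u)du,\qquad \hat G^{(4)}=-\int\hat\psi(u)\,\partial^4f(u)du.\label{Ghat}
\end{align}
Let $\tilde\Sigma$ be the spectral estimator of Lemma \ref{JRupper}. For a sequence $\pi_n\to\infty$, set
\begin{align*}
T_n(m)&=\sqrt n\inf_{A'\in\cA_m}\sum_{k=2,4}\dist\bigl(\hat G^{(k)},A'^{\otimes k}\cD_m^k\bigr)+\frac{\dist(\tilde\Sigma,\cS_m)}{v_{3,n}},\\
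\mathbf{IC}_n(m)&=T_n(m)^2+q_m\pi_n.
\end{align*}

\begin{theorem}\label{crit}
Assume {\bf[B]}, and let $b_n/\sqrt{\pi_n}\to\infty$. The probability that $m^*$ is the unique minimizer of $\mathbf{IC}_n$ tends to one, uniformly over the laws in $\cP_{m^*,n}$ for which
\begin{align}
\frac{\dist(\Sigma,\bar\cS_m)}{v_{2,n}}+\frac{\dist(\Sigma,\cS_m)}{v_{3,n}}\ge b_n\quad\text{whenever }m\ne m^*\text{ and }q_m\le q_{m^*}.\label{sep}
\end{align}
If the candidates are a pair of Type $i$ satisfying {\bf[C1]} and {\bf[C2]}, and $m^*=2$, then \eqref{sep} may be replaced by $\dist(\Sigma,\cS_1)\ge b_nv_{i,n}$.
\end{theorem}

The first assertion needs neither nesting nor identifiability. For pairs of Type 1 or 2, the proof uses only the first term of $T_n$, which does not depend on $r$, $K_n$ or $L$.

\section{Examples}\label{examples}
\subsection{Two observed processes}
Let $p=d=2$ and $A=\mathbb I_2$, and let $\cC_2$ consist of the symmetric matrices with eigenvalues in $[\underline\sigma^2,\bar\sigma^2]$, where $0<\underline\sigma<\bar\sigma$. Model 1 says that the two components are independent. For diagonal $\Phi$, the minimizer in \eqref{info} has only six non-zero entries, and $\cI=(2\Phi_{11}\Phi_{22})^{-2}$. Take $r=0$, so that the jump intensity is at most $K_n$ under both models. Theorem \ref{exact} gives
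\begin{align*}
\cR_n^*\bigl(t\sqrt{K_n}\,n^{-3/4}\bigr)\longrightarrow2\,\cN\Bigl(-\frac{t^2}{4\bar\sigma^4}\Bigr),
\end{align*}
whereas QBIC can overlook a covariance of order $K_n/n$. For $K_n=n^{3/4}$, these orders are $n^{-3/8}$ and $n^{-1/4}$.

\subsection{The design of Kusano and Uchida}
Consider the $32$-parameter model in Section 4 of \cite{KU}, where $p=15$, and treat its $d=18$ scalar latent processes as separate blocks. We call it the base model. Let the parameters range over small closed balls around the true value used there. Four natural comparisons are classified as follows.
\begin{enumerate}
\item[(a)] Adding the loading of $X_2^{(5)}$ on $\eta^{(2)}$, as in \cite{KU}, gives Type 1.
\item[(b)] Allowing $\delta^{(1)}$ and $\delta^{(2)}$ to be dependent gives Type 2. Condition {\bf[C3]} holds, and $\cI$ is the value of a least squares problem with $20$ unknowns.
\item[(c)] Requiring $\varepsilon^{(1)}$ and $\varepsilon^{(5)}$ to have equal volatilities gives Type 3.
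\item[(d)] Letting $\delta^{(1)}$ and $\delta^{(2)}$ jump together in both models, and removing only their Brownian covariance, gives Type 3.
\end{enumerate}
The pairs in (b) and (d) have the same sets $\cS_1$ and $\cS_2$. The minimax separation is therefore not determined by the covariance structures, which are the only feature of the models that enters QBIC.

Condition {\bf[B]} is immediate. By Remark \ref{jac}, for {\bf[C2]} it suffices to recover the parameters smoothly from $\Sigma$ in the model with both extensions (a) and (b). The loadings of $X_1$ are $\Sigma_{k,6}/\Sigma_{1,6}$, $k\le5$. Then $\Sigma_{1,3}$ gives the volatility of $\xi$, and $\Sigma_{1,6}$ and $\Sigma_{1,11}$ give $\Gamma$. The loadings of coordinates $7,8,9$ are $\Sigma_{1,k}/\Sigma_{1,6}$, and those of coordinates $12,\ldots,15$ are $\Sigma_{1,k}/\Sigma_{1,11}$. The entries $\Sigma_{6,7}$, $\Sigma_{11,12}$ and $\Sigma_{6,11}$ then give the volatility matrix of $\eta$. It is invertible, so $\Sigma_{10,6}$ and $\Sigma_{10,11}$ give the two loadings of coordinate $10$. The remaining entries of $\Phi$ follow by subtraction. No denominator vanishes at the true value.

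\section{Proofs}\label{proofs}
Throughout, {\bf[B]} is in force and $n$ is large. The letter $C$ denotes constants that do not depend on $n$. Up to and including Proposition \ref{Tprop}, the true law is an arbitrary element of $\cP_{m^*,n}$, and all constants and order symbols are uniform over this class. We write $\EE_j$ for the conditional expectation given the driving noises up to time $t_j$.

Let $\mu_x$ be $n^{-1}$ times the image of $\nu_x$ under $z\mapsto\sqrt nz$. We call it the normalized L\'evy measure. Condition {\bf[A2]} is equivalent to the first of the following bounds, which implies the second:
\begin{align}
\int(|y|^r\wedge n^{r/2})\mu_x(dy)\le\alpha_n,\qquad\int(|y|^2\wedge1)\mu_x(dy)\le\alpha_n.\label{act}
\end{align}
Note also that $\int|y|^2\mu_x(dy)=\int|z|^2\nu_x(dz)$. With $\mathsf e(s)=e^{\ii s}-1-\ii s$, define
\begin{align*}
\psi_x(u)=-\frac{\ii u^\top Aa(x)}{\sqrt n}+\frac12u^\top\Sigma u-\int\mathsf e(u^\top Ay)\mu_x(dy),\qquad\varphi_j(u)=\exp\{-\psi_{S_{t_{j-1}}}(u)\}.
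\end{align*}
The random measure $\bar\mu=n^{-1}\sum_j\mu_{S_{t_{j-1}}}$ is carried by $V_{m^*}$ and satisfies \eqref{act}. Put
\begin{align*}
\bar\psi(u)=-\frac1n\sum_{j=1}^n\log|\varphi_j(u)|=\frac12u^\top\Sigma u+\int\{1-\cos(u^\top Ay)\}\bar\mu(dy).
\end{align*}
Finally, let $Y_j^c=\sqrt nA\Phi^{1/2}(W_{t_j}-W_{t_{j-1}})$. These variables are independent with law $N_p(0,\Sigma)$.

\begin{lemma}\label{freeze}
For all $u\in\R^p$ and all $j,k\le n$,
\begin{align}
\|\varphi_j(u)-\varphi_k(u)\|_2&\le C(1+|u|^2)\sqrt{\alpha_n|j-k|/n},\label{f1}\\
\|\EE_{j-1}e^{\ii u^\top Y_j}-\varphi_j(u)\|_2&\le C(1+|u|^2)\sqrt{\alpha_n/n},\label{f2}\\
\EE|Y_j-Y_j^c|&\le C\sqrt{\alpha_n}.\label{f3}
\end{align}
\end{lemma}
\begin{proof}
By {\bf[A1]}, the It\^o isometry and Gronwall's inequality, $\EE|S_t|^2\le C$ and $\EE|S_t-S_s|^2\le C|t-s|$ on $[0,1]$. Since $|\mathsf e'(s)|\le|s|\wedge2$,
\begin{align*}
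|\mathsf e(u^\top Ay)-\mathsf e(u^\top Ay')|\le C(1+|u|^2)|y-y'|\,\{(|y|\wedge1)+(|y'|\wedge1)\}.
\end{align*}
Take $y=\sqrt nc(x,z)$ and $y'=\sqrt nc(x',z)$, and integrate against $n^{-1}F(dz)$. The Cauchy--Schwarz inequality, {\bf[A1]}, \eqref{act} and $n^{-1}\le C\alpha_n$ give
\begin{align}
|\psi_x(u)-\psi_{x'}(u)|\le C(1+|u|^2)\sqrt{\alpha_n}\,|x-x'|.\label{lip}
\end{align}
As $\re\psi_x\ge0$, this proves \eqref{f1}.

Write $\psi^0=\psi_{S_{t_{j-1}}}(u)$ and
\begin{align*}
Z_t=\exp\{\ii\sqrt nu^\top(X_t-X_{t_{j-1}})-n(t_j-t)\psi^0\},\qquad t_{j-1}\le t\le t_j.
\end{align*}
Then $|Z_t|\le1$. By It\^o's formula, $Z_t+n\int_{t_{j-1}}^t(\psi_{S_s}(u)-\psi^0)Z_sds$ is a local martingale. It has an integrable supremum by \eqref{lip}, so it is a martingale. Hence
\begin{align*}
|\EE_{j-1}e^{\ii u^\top Y_j}-\varphi_j(u)|\le n\int_{t_{j-1}}^{t_j}\EE_{j-1}|\psi_{S_s}(u)-\psi^0|ds,
\end{align*}
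and \eqref{f2} follows from \eqref{lip}.

For \eqref{f3}, split $Y_j-Y_j^c$ into the drift, the compensated jumps of normalized size $|y|\le1$, and the other compensated jumps. The first two parts have $L^2$-norms at most $Cn^{-1/2}$ and $C\sqrt{\alpha_n}$. The third has $L^1$-norm at most
\begin{align*}
C\sup_t\EE\int_{|y|>1}|y|\mu_{S_t}(dy)\le C\sqrt{\alpha_n}\sup_t\Bigl(\EE\int|y|^2\mu_{S_t}(dy)\Bigr)^{1/2}\le C\sqrt{\alpha_n}.
\end{align*}
This proves \eqref{f3}.
\end{proof}

\begin{lemma}\label{expan}
Let $\omega_j(u)=e^{u^\top\Sigma u/2}\cos(u^\top Y_j^c)$. Then
\begin{align*}
\sup_{|u|\le1}\EE\Bigl|\sqrt n\{\hat\psi(u)-\bar\psi(u)\}+\frac1{\sqrt n}\sum_{j=1}^n\{\omega_j(u)-1\}\Bigr|\longrightarrow0.
\end{align*}
\end{lemma}
\begin{proof}
We suppress $u$. By \eqref{act}, $|\varphi_j|\ge c_1$ for a constant $c_1>0$. For complex numbers with $c_1\le|z|\le1$ and $|z'|\le1$,
\begin{align}
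\Bigl|\log(|z'|\vee n^{-1})-\log|z|-\re\frac{z'-z}z\Bigr|\le C(\log n)|z'-z|^2.\label{taylor}
\end{align}
This is Taylor's formula if $|z'-z|\le c_1/2$, and otherwise the left side is at most $C\log n$.

Let $\varphi_J$ be the value of $\varphi_j$ at the first index of the window $J$. The orthogonality of martingale differences, \eqref{f1} and \eqref{f2} give
\begin{align*}
\EE|\hat\varphi_J-\varphi_J|^2+\max_{j\in J}\EE|\varphi_j-\varphi_J|^2\le C\Bigl(\frac1{\ell_n}+\frac{\alpha_n\ell_n}n\Bigr)=o\Bigl(\frac1{\sqrt n\log n}\Bigr).
\end{align*}
Apply \eqref{taylor} with $z=\varphi_J$, once for $z'=\hat\varphi_J$ and once for $z'=\varphi_j$, and subtract. Up to an error that is $o(n^{-1/2})$ in $L^1$,
\begin{align*}
\hat\psi-\bar\psi=-\frac1n\sum_J\sum_{j\in J}\re\frac{e^{\ii u^\top Y_j}-\varphi_j}{\varphi_J}.
\end{align*}
By \eqref{f2}, we may replace $\varphi_j$ by $\EE_{j-1}e^{\ii u^\top Y_j}$ with the same accuracy. The summand becomes $\tilde\omega_j-\EE_{j-1}\tilde\omega_j$, where $\tilde\omega_j=\re(e^{\ii u^\top Y_j}/\varphi_J)$.

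By \eqref{f3}, $\|e^{\ii u^\top Y_j}-e^{\ii u^\top Y_j^c}\|_2\to0$. Taking conditional expectations and using \eqref{f2}, we also get $\|\varphi_J-e^{-u^\top\Sigma u/2}\|_2\to0$. Thus $\|\tilde\omega_j-\omega_j\|_2\to0$ uniformly in $j$ and $u$. Since $\EE_{j-1}\omega_j=1$, orthogonality completes the proof.
\end{proof}

Define $G^{(2)}$ and $G^{(4)}$ by \eqref{Ghat} with $\bar\psi$ in place of $\hat\psi$, and put
\begin{align*}
M^{(k)}=\int y^{\otimes k}w(Ay)\bar\mu(dy),\qquad k=2,4.
\end{align*}

\begin{lemma}\label{tensors}
(i) We have $M^{(k)}\in\cD^k_{m^*}$, $|M^{(k)}|\le C\alpha_n$, $\hat G^{(k)}-G^{(k)}=O_p(n^{-1/2})$, and
\begin{align*}
G^{(2)}=A^{\otimes2}(\Phi+M^{(2)}),\qquad G^{(4)}=A^{\otimes4}M^{(4)}.
\end{align*}
(ii) Let $P$ be a symmetric $4$-tensor. Along any sequence of laws with $\Sigma\to\Sigma_0$, the variable $\sqrt n\langle P,\hat G^{(4)}-G^{(4)}\rangle$ converges in distribution to a centered normal law, whose variance we denote by $\sigma_f^2(P,\Sigma_0)$. If $f$ is replaced by $R^pf(R\,\cdot)$ and $R\to\infty$, this variance tends to $24\langle P,\Sigma_0^{\otimes4}P\rangle$, uniformly on compact sets of $(P,\Sigma_0)$.
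\end{lemma}
\begin{proof}
By {\bf[B]}, $|y|\le C|Ay|$ on $V_{m^*}$. As $w$ is a Schwartz function, $|y|^kw(Ay)\le C(|y|^2\wedge1)$ on this set, which gives the bound on $M^{(k)}$. Integration by parts shows that
\begin{align*}
\int\{1-\cos(u^\top x)\}\partial^2f(u)du=x^{\otimes2}w(x),\qquad\int\{1-\cos(u^\top x)\}\partial^4f(u)du=-x^{\otimes4}w(x).
\end{align*}
The corresponding integrals of $u^\top\Sigma u/2$ are $\Sigma$ and $0$. Fubini's theorem gives the formulas for $G^{(k)}$, and Lemma \ref{expan} gives the rate.

By Lemma \ref{expan}, the variable in (ii) equals
\begin{align*}
\frac1{\sqrt n}\sum_{j=1}^n\int\{\omega_j(u)-1\}\langle P,\partial^4f(u)\rangle du+o_p(1).
\end{align*}
The summands are bounded, centered and i.i.d., so the central limit theorem applies. Since $\EE[\omega_j(u)\omega_j(u')]=\cosh(u^\top\Sigma u')$, integration by parts yields
\begin{align*}
\sigma_f^2(P,\Sigma_0)=\iint\bigl[\langle P,\partial_u^4\rangle\langle P,\partial_{u'}^4\rangle\cosh(u^\top\Sigma_0u')\bigr]f(u)f(u')\,du\,du'.
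\end{align*}
The expression in brackets is continuous. At $u=u'=0$, only the term $(u^\top\Sigma_0u')^4/24$ contributes, and it gives $24\langle P,\Sigma_0^{\otimes4}P\rangle$.
\end{proof}

The next inequality limits the covariance that jumps can hide. It is the reason for requiring $w\ge0$.

\begin{lemma}\label{holder}
For every symmetric matrix $Q$ of size $d_{m^*}$,
\begin{align*}
|\langle Q,M^{(2)}\rangle|\le\bigl(\|Q\|^{r/2}\alpha_n\bigr)^{1-\beta}\langle Q\otimes Q,M^{(4)}\rangle^{\beta}.
\end{align*}
\end{lemma}
\begin{proof}
We have $0\le w\le1$, and $|y|^rw(Ay)$ is bounded on $V_{m^*}$. Hence $|y|^rw(Ay)\le|y|^r\wedge n^{r/2}$ there for large $n$. By \eqref{act},
\begin{align*}
\int|y^\top Qy|^{r/2}w(Ay)\bar\mu(dy)\le\|Q\|^{r/2}\alpha_n.
\end{align*}
Moreover, $\int(y^\top Qy)^2w(Ay)\bar\mu(dy)=\langle Q\otimes Q,M^{(4)}\rangle$. As $(1-\beta)r/2+2\beta=1$, the claim is H\"older's inequality.
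\end{proof}

\begin{lemma}\label{JRupper}
There is an estimator $\tilde\Sigma$ with $\tilde\Sigma-\Sigma=O_p(v_{3,n})$.
\end{lemma}
\begin{proof}
Let $U=c_2\sqrt{\log n}$, where $c_2>0$ and $c_2^2\max_m\max_{\Sigma'\in\cS_m}\|\Sigma'\|<1/2-\gamma$. For a unit vector $e$, put $u=Ue$ and
\begin{align*}
\hat\phi(e)=\frac1{\lfloor n/2\rfloor}\sum_{j\le n/2}\cos\{u^\top(Y_{2j}-Y_{2j-1})\}.
\end{align*}
Conditioning twice and using \eqref{f1} and \eqref{f2}, we see that the conditional mean of the $j$-th summand at time $t_{2j-2}$ is $|\varphi_{2j-1}(u)|^2$, up to $CU^2n^{-1/2}$ in $L^2$. Also, by \eqref{act},
\begin{align*}
0\le\int\{1-\cos(u^\top Ay)\}\mu_x(dy)\le CU^r\alpha_n.
\end{align*}
Therefore
\begin{align*}
e^{u^\top\Sigma u}\hat\phi(e)=1+O(U^r\alpha_n)+O_p\bigl(e^{U^2\|\Sigma\|}U^2n^{-1/2}\bigr)=1+O_p(U^r\alpha_n).
\end{align*}
Thus $-U^{-2}\log(\hat\phi(e)\vee n^{-1})=e^\top\Sigma e+O_p(v_{3,n})$. Define $\tilde\Sigma$ by polarization, using the vectors $e_k$ and $(e_k+e_l)/\sqrt2$, $k\ne l$.
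\end{proof}

\begin{proposition}\label{Tprop}
(i) $T_n(m^*)=O_p(1)$.

\noindent(ii) For every candidate $m$,
\begin{align*}
\frac{\dist(\Sigma,\bar\cS_m)}{v_{2,n}}+\frac{\dist(\Sigma,\cS_m)}{v_{3,n}}\le CT_n(m)+O_p(1).
\end{align*}
(iii) For a pair of Type $i$ satisfying {\bf[C1]} and {\bf[C2]}, and for $m^*=2$,
\begin{align*}
\dist(\Sigma,\cS_1)/v_{i,n}\le CT_n(1)+O_p(1).
\end{align*}
\end{proposition}
\begin{proof}
Part (i) follows from Lemmas \ref{tensors} and \ref{JRupper} by taking $A'=A$. Lemma \ref{JRupper} also bounds the second term in (ii).

For the first term, choose $A'\in\cA_m$ that attains the infimum in $T_n(m)$ within $n^{-1/2}$, and put
\begin{align*}
x=\sum_{k=2,4}\dist\bigl(G^{(k)},A'^{\otimes k}\cD_m^k\bigr).
\end{align*}
By Lemma \ref{tensors}, $\sqrt nx\le T_n(m)+O_p(1)$. Let $Q$ be any symmetric $p\times p$ matrix that is orthogonal to $A'^{\otimes2}\cD_m^2$ and has $|Q|\le1$. For $z\in V_m$,
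\begin{align*}
\langle Q\otimes Q,(A'z)^{\otimes4}\rangle=\langle Q,(A'z)^{\otimes2}\rangle^2=0.
\end{align*}
Thus $Q\otimes Q$ is orthogonal to $A'^{\otimes4}\cD_m^4$. It follows that $|\langle Q,G^{(2)}\rangle|\le x$ and $\langle Q\otimes Q,G^{(4)}\rangle\le x$. Lemma \ref{holder}, applied to $A^\top QA$, now gives
\begin{align*}
|\langle Q,\Sigma\rangle|\le x+|\langle A^\top QA,M^{(2)}\rangle|\le x+C\alpha_n^{1-\beta}x^\beta\le Cv_{2,n}(1+\sqrt nx).
\end{align*}
The supremum of the left side over $Q$ is $\dist(\Sigma,A'^{\otimes2}\cD_m^2)$, which is at least $\dist(\Sigma,\bar\cS_m)$. This proves (ii), and also (iii) for Type 3.

For the other types, note that
\begin{align}
\dist(\Sigma,\cS_1)\le C\{\dist(A,\cA_1)+\dist(\Phi,\cC_1)\}.\label{distS}
\end{align}
For Type 1, $\Phi\in\cC_1$. Applying {\bf[C2]} to $(A,\Phi+M^{(2)})$, with $m=1$ above, gives $\chi|A-A'|\le x$. This proves (iii) in that case.

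For Type 2, {\bf[C2]} gives
\begin{align*}
\chi\{\dist(A,\cA_1)+\dist(\Phi,\cK)\}\le\dist(\Sigma,\bar\cS_1).
\end{align*}
By (ii) and \eqref{distS}, it remains to show that $\dist(\Phi,\cC_1)\le C\dist(\Phi,\cK)$. Let $\Phi'$ be the projection of $\Phi$ on $\cK$, and suppose that $s=|\Phi-\Phi'|>0$. Let $s_0>0$ be the radius of a closed ball in $\cC_2$ centered at $\Phi_*$, and put $\theta=s/(s+s_0)$. The matrix
\begin{align*}
(1-\theta)\Phi'+\theta\Phi_*=(1-\theta)\Phi+\theta\Bigl\{\Phi_*+\frac{s_0}s(\Phi'-\Phi)\Bigr\}
\end{align*}
belongs to $\cK\cap\cC_2=\cC_1$ and lies within $Cs$ of $\Phi$.
\end{proof}

We turn to the lower bounds. In them, $S$ is a centered L\'evy process with $S_0=0$, specified by $\Phi$ and its normalized L\'evy measure $\mu$. Such a law belongs to $\cP_{m,n}$ provided that
\begin{align}
A\in\cA_m,\quad\Phi\in\cC_m,\quad\mu(V_m^c)=0,\quad\int|y|^rd\mu\le\alpha_n,\quad\int|y|^2d\mu\le L.\label{member}
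\end{align}
Put $\epsilon_n=(\sqrt n\alpha_n)^{-1/(4-r)}$ and $\lambda_n=\alpha_n\epsilon_n^{-r}$. Then $\epsilon_n$ decays like a power of $n$, and
\begin{align}
\lambda_n\epsilon_n^r=\alpha_n,\qquad\lambda_n\epsilon_n^2=v_{2,n},\qquad\lambda_n\epsilon_n^4=n^{-1/2}.\label{scales}
\end{align}
Call a finite non-negative measure $\varrho$ on $\R^d\setminus\{0\}$ elementary if it is symmetric and has finite support. The zero measure is allowed. Fix $A\in\cA_1$ and $\Phi_0\in\cC_1$, and put $\Sigma_0=A\Phi_0A^\top$. Let $\PP_n^\varrho$ be the law given by
\begin{align}
\Phi=\Phi_0-v_{2,n}\int z^{\otimes2}\varrho(dz),\qquad\mu=\lambda_n\varrho(\,\cdot\,/\epsilon_n).\label{hard}
\end{align}
Under this law, the covariance matrix of $Y_j$ is $\Sigma_0$ for every $\varrho$. Suppose that {\bf[C1]} holds with $\cK=\cD_1^2$ and that $\Phi_0$ is interior to $\cC_2$. Then, by \eqref{member} and \eqref{scales},
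\begin{align}
\varrho(V_m^c)=0\ \text{ and }\int|z|^rd\varrho\le1\quad\Longrightarrow\quad\PP_n^\varrho\in\cP_{m,n}\ \text{ for large }n.\label{admiss}
\end{align}

\begin{proposition}\label{lan}
For elementary measures $\varrho_1,\varrho_2$ and any sequence of rules $\hat m$,
\begin{align*}
\liminf_{n\to\infty}\bigl\{\PP_n^{\varrho_1}(\hat m=2)+\PP_n^{\varrho_2}(\hat m=1)\bigr\}\ge2\,\cN\Bigl(-\frac1{2\sqrt{24}}\Bigl|(\Sigma_0^{-1/2}A)^{\otimes4}\int z^{\otimes4}d(\varrho_2-\varrho_1)\Bigr|\Bigr).
\end{align*}
\end{proposition}
\begin{proof}
We use the Segal--Bargmann transform \cite{Bar}. For $Z\sim N_p(0,\mathbb I)$ and $g(Z)\in L^2$, it is
\begin{align*}
\mathsf Bg(u)=\EE\bigl[g(Z)e^{u^\top Z-u^\top u/2}\bigr],\qquad u\in\mathbb C^p.
\end{align*}
It sends each product of monic Hermite polynomials to the monomial with the same multi-index, and
\begin{align}
\EE|g(Z)|^2=\pi^{-p}\int_{\mathbb C^p}|\mathsf Bg(u)|^2e^{-|u|^2}du.\label{iso}
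\end{align}

Fix one elementary measure $\varrho$. Put $\tilde A=\Sigma_0^{-1/2}A$ and $D_k=\int(\tilde Az)^{\otimes k}\varrho(dz)$. Let $h_\varrho$ be the polynomial with $\mathsf Bh_\varrho(u)=\langle D_4,u^{\otimes4}\rangle/24$. It is linear in $D_4$, and $h_\varrho(Z)$ has mean zero and variance $|D_4|^2/24$.

Under $\PP_n^\varrho$, the variables $\Sigma_0^{-1/2}Y_j$ are i.i.d. Each is the sum of an $N_p(0,\mathbb I-v_{2,n}D_2)$ variable and an independent variable $\Xi=\epsilon_n\sum_{l\le N}\Xi_l$. Here $N$ is Poisson with mean $\lambda_n\varrho(\R^d)$, and the $\Xi_l$ are i.i.d., symmetric, and bounded in norm by a constant $R\ge1$. Let $N_0=(8R^2\epsilon_n^2)^{-1}$. Since $\EE N=o(N_0)$ by \eqref{scales},
\begin{align*}
\PP(N>N_0)\le e^{-2N_0}\EE e^{2N}\le e^{-N_0},
\end{align*}
which decays faster than any power of $n$. Conditioning every increment on $\{N\le N_0\}$ therefore changes the law of the sample by $o(1)$ in total variation.

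Let $g_n$ be the density of one conditioned increment with respect to $N_p(0,\mathbb I)$. It is square integrable, because it comes from a mixture of normal laws with bounded means and a common non-singular covariance matrix that is at most $\mathbb I$. Its transform is
\begin{align*}
\mathsf Bg_n(u)=e^{-v_{2,n}u^\top D_2u/2}\,\EE\bigl[e^{u^\top\Xi}\,\big|\,N\le N_0\bigr].
\end{align*}
By symmetry, the modulus of the conditional expectation is at most $\cosh(\epsilon_nR|u|)^{N_0}\le e^{|u|^2/16}$. Hence
\begin{align}
|\mathsf Bg_n(u)|\le e^{|u|^2/4},\qquad u\in\mathbb C^p.\label{global}
\end{align}
For $|u|\le\log n$, we have $\EE|e^{u^\top\Xi}|^2\le\exp\{Cv_{2,n}(\log n)^2\}\le C$. By the Cauchy--Schwarz inequality, the conditioning can then be removed at a cost $O(e^{-N_0/2})$. Using \eqref{scales}, we obtain, uniformly in $|u|\le\log n$,
\begin{align*}
\mathsf Bg_n(u)&=\exp\Bigl[\lambda_n\int\Bigl\{\cosh(\epsilon_nu^\top\tilde Az)-1-\frac{(\epsilon_nu^\top\tilde Az)^2}2\Bigr\}\varrho(dz)\Bigr]+O(e^{-N_0/2})\\
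&=1+\frac{\mathsf Bh_\varrho(u)}{\sqrt n}+O\Bigl(\frac{\epsilon_n^2(\log n)^6}{\sqrt n}+\frac{(\log n)^8}n\Bigr).
\end{align*}
Put $h_n=\sqrt n(g_n-1)$ and apply \eqref{iso} to $h_n-h_\varrho$. The last display controls the region $|u|\le\log n$, and \eqref{global} controls its complement. We conclude that $h_n(Z)\to h_\varrho(Z)$ in $L^2$.

Let $Z_1,Z_2,\ldots$ be independent copies of $Z$. Since $h_n(Z)$ is centered and converges in $L^2$, we have, in probability,
\begin{align*}
\frac1{\sqrt n}\sum_{j\le n}(h_n-h_\varrho)(Z_j)\to0,\qquad\frac1n\sum_{j\le n}h_n(Z_j)^2\to\|h_\varrho(Z)\|_2^2,\qquad\max_{j\le n}\frac{|h_n(Z_j)|}{\sqrt n}\to0.
\end{align*}
Expanding the logarithm gives
\begin{align*}
\mathbf L_n^\varrho:=\prod_{j\le n}g_n(Z_j)=\exp\Bigl\{\frac1{\sqrt n}\sum_{j\le n}h_\varrho(Z_j)-\frac12\|h_\varrho(Z)\|_2^2+o_p(1)\Bigr\}.
\end{align*}
Thus $(\mathbf L_n^{\varrho_1},\mathbf L_n^{\varrho_2})$ converges in distribution to the pair of likelihood ratios of two shifts of a standard normal law. The distance between the shifts is $\Delta=\|h_{\varrho_1}(Z)-h_{\varrho_2}(Z)\|_2$. The sum of the error probabilities of any rule is at least $\EE[\mathbf L_n^{\varrho_1}\wedge\mathbf L_n^{\varrho_2}]-o(1)$. By Fatou's lemma for convergence in distribution, its lower limit is at least the overlap $2\cN(-\Delta/2)$ of the two shifted laws. The variance formula for $h_\varrho$ gives the stated value of $\Delta$.
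\end{proof}

\begin{proposition}\label{JRlower}
Assume {\bf[C1]}. Let $A\in\cA_1$, and let $z\in V_2$ be a unit vector. There are $c_3>0$ and two sequences of L\'evy laws satisfying {\bf[A1]} and {\bf[A2]} with the following properties. Their L\'evy measures are finite and carried by $\R z$, their latent volatility matrices are $\Phi_*$ and $\Phi_*+c_3v_{3,n}z^{\otimes2}$, and the total variation distance between the two laws of the data tends to zero.
\end{proposition}
\begin{proof}
Choose $\sigma>0$ such that $\Phi_*-\sigma^2z^{\otimes2}$ is positive definite. Let $\vartheta$ be a smooth even function with compact support that equals one on $[-1,1]$. Let $g$ be the real even Schwartz function with $\int\cos(uy)g(y)dy=u^2\vartheta(u)/2$. Put
\begin{align*}
U=\frac{2\sqrt{\log n}}\sigma,\qquad\Delta_n=\frac{\alpha_nU^{r-2}}{\int|y|^r|g(y)|dy},\qquad g_n(y)=\Delta_nU^3g(Uy).
\end{align*}
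Then $\Delta_n=c_3v_{3,n}$ for a constant $c_3>0$. Moreover, $\int|y|^r|g_n|dy=\alpha_n$, $\int y^2|g_n|dy\to0$, and
\begin{align*}
\int\{1-\cos(uy)\}g_n(y)dy=-\frac12\Delta_nu^2\vartheta(u/U).
\end{align*}
Let $p_-$ and $p_+$ be the densities of the symmetric infinitely divisible laws on $\R$ with Gaussian variances $\sigma^2$ and $\sigma^2+\Delta_n$ and L\'evy densities $g_n^-$ and $g_n^+$, respectively. Their characteristic functions agree on $[-U,U]$ and are bounded by $e^{-\sigma^2u^2/2}$. Fourier inversion gives $\sup|p_+-p_-|\le Cn^{-2}$. Both variances are bounded, so splitting the integral at $|y|=n^{2/3}$ gives $\int|p_+-p_-|dy\le Cn^{-4/3}$.

Now let $\sqrt n(S_{t_j}-S_{t_{j-1}})$ be the independent sum of an $N_d(0,\Phi_*-\sigma^2z^{\otimes2})$ variable and $z$ times a variable with density $p_\pm$. The resulting L\'evy processes have the required characteristics, and the laws of the data differ by at most $Cn^{-1/3}$.
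\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{three}}]
If $s_n/v_{i,n}\to\infty$, select Model 2 when $T_n(1)>(s_n/v_{i,n})^{1/2}$. By Proposition \ref{Tprop} (i) and (iii), both error probabilities tend to zero uniformly. Suppose from now on that $s_n/v_{i,n}\to0$.

\emph{Type 1.} The set $\cS_2$ is connected and strictly contains the compact set $\cS_1$. Hence, for large $n$, some $\Sigma_n\in\cS_2$ is at distance exactly $s_n$ from $\cS_1$. Let $\Sigma_n'$ be a nearest point of $\cS_1$. The samples from Brownian motions with these two volatility matrices have Kullback--Leibler divergence at most $Cns_n^2\to0$. Therefore $\cR_n(s_n)\to1$.

\emph{Type 2.} After relabeling, the indices $1$ and $2$ lie in the same block of $\cB_2$ and in different blocks of $\cB_1$. Put $z_0=(e_1+e_2)/\sqrt2$. For $b>0$, let $\varrho^{(b)}$ give mass $b^{-r}/2$ to each of the points $\pm bz_0$. Then
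\begin{align}
\int|z|^rd\varrho^{(b)}=1,\qquad\int z_1z_2\,d\varrho^{(b)}=\frac{b^{2-r}}2,\qquad\int z^{\otimes4}d\varrho^{(b)}=b^{4-r}z_0^{\otimes4}.\label{base}
\end{align}
Take $\Phi_0=\Phi_*$, $\varrho_1=0$ and $\varrho_2=\varrho^{(b)}$. By \eqref{admiss}, $\PP_n^{\varrho_m}\in\cP_{m,n}$. By \eqref{hard} and {\bf[C2]}, the second law has $\dist(\Sigma,\cS_1)\ge\chi b^{2-r}v_{2,n}/2\ge s_n$ for large $n$. Proposition \ref{lan} gives $\liminf\cR_n(s_n)\ge2\cN(-Cb^{4-r})$ with $C$ independent of $b$. Let $b\to0$.

\emph{Type 3.} The tensors $z^{\otimes2}$, $z\in V_1$, span $\cD_1^2$. Hence some unit vector $z\in V_1$ has $z^{\otimes2}\notin\cK-\Phi_*$. For this $z$, the first law of Proposition \ref{JRlower} is in $\cP_{1,n}$. The second is in $\cP_{2,n}$, and by {\bf[C2]} it satisfies
\begin{align*}
\dist(\Sigma,\cS_1)\ge\chi c_3v_{3,n}\dist(z^{\otimes2},\cK-\Phi_*)\ge s_n
\end{align*}
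for large $n$. Therefore $\cR_n(s_n)\to1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{exact}}]
Write $\tau=\tau(t)$.

\emph{Step 1: the information.} Let $A\in\cA_2$. By {\bf[C2]}, $A^{\otimes2}$ is injective on $\cD_2^2$. Hence there are symmetric matrices $Q^{kl}$ with $\langle Q^{kl},A^{\otimes2}H\rangle=H_{kl}$ for $H\in\cD_2^2$. The identity
\begin{align*}
\langle Q^{kl}\otimes Q^{k'l'},A^{\otimes4}H\rangle=H_{klk'l'}
\end{align*}
holds for $H=z^{\otimes4}$ with $z\in V_2$, and so for all $H\in\cD_2^4$. Thus $A^{\otimes4}$ is injective on $\cD_2^4$. For positive definite $\Phi$, the least squares problem in \eqref{info} therefore has a unique minimizer $H^*$ and a positive value, both continuous in $(A,\Phi)$. In particular, $\cI_*>0$. Put
\begin{align*}
P(A,\Phi)=\frac{(\Sigma^{-1}A)^{\otimes4}H^*}{24\,\cI(A,\Phi)}.
\end{align*}
The normal equations, applied to $H-H_{1122}H^*$, give
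\begin{align}
\langle P,A^{\otimes4}H\rangle=H_{1122}\quad(H\in\cD_2^4),\qquad24\langle P,\Sigma^{\otimes4}P\rangle=\frac1{\cI(A,\Phi)}.\label{dual}
\end{align}

\emph{Step 2: the upper bound.} Let $(\hat A,\hat\Phi)$ be a measurable minimizer of $|\hat G^{(2)}-A'^{\otimes2}\Phi'|$ over $\cA_2\times\cD_2^2$. It exists because $\cA_2$ is compact and {\bf[C2]} makes the function coercive in $\Phi'$. By Lemma \ref{tensors} and {\bf[C2]}, uniformly over $\cP_{2,n}\supset\cP_{1,n}$,
\begin{align}
|\hat A-A|+|\hat\Phi-\Phi-M^{(2)}|=O_p(n^{-1/2}).\label{pilot}
\end{align}
Let $\hat P=P(\hat A,\hat\Phi)$ if $\hat\Phi$ is positive definite, and $\hat P=0$ otherwise. Then $\hat P=P(A,\Phi)+o_p(1)$. By \eqref{pilot},
\begin{align*}
G^{(4)}=\hat A^{\otimes4}M^{(4)}+O_p(\alpha_nn^{-1/2}).
\end{align*}
Using \eqref{dual} at $(\hat A,\hat\Phi)$, we obtain
\begin{align}
\sqrt n\langle\hat P,\hat G^{(4)}\rangle=\sqrt nM^{(4)}_{1122}+\sqrt n\langle P(A,\Phi),\hat G^{(4)}-G^{(4)}\rangle+o_p(1).\label{stat}
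\end{align}
Consider the rule that selects Model 2 if and only if
\begin{align*}
\sqrt n|\hat\Phi_{12}|>\log n\qquad\text{or}\qquad\sqrt n\langle\hat P,\hat G^{(4)}\rangle>\tau/2.
\end{align*}
Let $\bar\sigma_f$ be the maximum of $\sigma_f(P(A,\Phi),\Sigma)$ over $\cA_1\times\cC_1$. By compactness, it suffices to bound each error probability along sequences of laws for which $(A,\Phi)$ converges.

Under Model 1, $\Phi_{12}=M^{(2)}_{12}=M^{(4)}_{1122}=0$. By \eqref{pilot}, \eqref{stat} and Lemma \ref{tensors} (ii), the upper limit of $\PP(\hat m=2)$ is at most $\cN(-\tau/(2\bar\sigma_f))$.

Under Model 2 with $|\Phi_{12}|\ge tv_{2,n}$, it follows from \eqref{pilot} that, outside an event of vanishing probability, $\hat m=1$ implies
\begin{align*}
|\Phi_{12}+M_{12}^{(2)}|\le2n^{-1/2}\log n=o(v_{2,n}).
\end{align*}
If $\Phi_{12}$ has a non-zero limit, this is eventually impossible because $|M^{(2)}|\le C\alpha_n$. Otherwise the limit of $(A,\Phi)$ lies in $\cA_1\times\cC_1$, and the display gives $|M^{(2)}_{12}|\ge(t-o(1))v_{2,n}$. Apply Lemma \ref{holder} to $Q=(e_1e_2^\top+e_2e_1^\top)/2$, for which $\|Q\|=1/2$. It yields
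\begin{align*}
\sqrt nM^{(4)}_{1122}\ge2^{r(1-\beta)/(2\beta)}t^{1/\beta}-o(1)=\tau-o(1).
\end{align*}
By \eqref{stat}, the upper limit of $\PP(\hat m=1)$ is also at most $\cN(-\tau/(2\bar\sigma_f))$.

Hence $\limsup\cR_n^*(tv_{2,n})\le2\cN(-\tau/(2\bar\sigma_f))$ for every admissible $f$. The densities $R^pf(R\,\cdot)$, $R\ge1$, are admissible. By Lemma \ref{tensors} (ii) and \eqref{dual}, the corresponding $\bar\sigma_f$ tends to $\cI_*^{-1/2}$ as $R\to\infty$. This proves the upper bound.

\emph{Step 3: the lower bound.} Fix $A\in\cA_1$ and a point $\Phi_0\in\cC_1$ interior to $\cC_2$, and let $H^*$ be the minimizer at $(A,\Phi_0)$. We first hide the covariance with common jumps. We then add jumps to both models so that their fourth cumulants differ nearly in the direction $H^*$.

For $\theta\in(0,1)$, put $b=(2t/\theta^2)^{1/(2-r)}$ and $\varrho_0=\theta\varrho^{(b)}$. By \eqref{base},
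\begin{align*}
\int|z|^rd\varrho_0=\theta<1,\qquad\int z_1z_2\,d\varrho_0=\frac t\theta>t,\qquad\tau_\theta:=\int z_1^2z_2^2\,d\varrho_0=\frac{\theta b^{4-r}}4.
\end{align*}
As $\theta\to1$, $\tau_\theta\to(2t)^{(4-r)/(2-r)}/4=\tau$.

The tensor $H=\tau_\theta H^*-\int z^{\otimes4}d\varrho_0$ lies in $\cD_2^4$ and has $H_{1122}=0$. By {\bf[C3]}, an element of $\cD_2^4$ lies in $\cD_1^4$ exactly when its entries with indices $1112$, $1122$ and $1222$ vanish. For small $\iota>0$, put
\begin{align*}
z'=e_1+\iota H_{1112}e_2,\qquad z''=e_2+\iota H_{1222}e_1.
\end{align*}
The three entries just named of $\iota^{-1}(z'^{\otimes4}+z''^{\otimes4})$ agree with those of $H$ up to $O(\iota)$. Hence
\begin{align*}
H=\iota^{-1}(z'^{\otimes4}+z''^{\otimes4})+H'+O(\iota)
\end{align*}
for some $H'\in\cD_1^4$ depending on $\iota$. Write $H'$ as a finite linear combination of tensors $z^{\otimes4}$, $z\in V_1$, and separate the positive and negative coefficients. After symmetrization, this gives elementary measures $\varsigma_m$ carried by $V_m$ such that
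\begin{align*}
\int z^{\otimes4}d(\varsigma_2-\varsigma_1)=H+O(\iota).
\end{align*}

The measure $\varsigma_m^R=R^{-4}\varsigma_m(\,\cdot\,/R)$ has the same fourth moments as $\varsigma_m$, while its absolute moments of orders $r$ and $2$ tend to zero as $R\to\infty$. For a large fixed $R$, the measures $\varrho_1=\varsigma_1^R$ and $\varrho_2=\varrho_0+\varsigma_2^R$ therefore satisfy
\begin{align*}
\int|z|^rd\varrho_m\le1,\qquad\int z_1z_2\,d\varrho_2\ge t,\qquad\int z^{\otimes4}d(\varrho_2-\varrho_1)=\tau_\theta H^*+O(\iota).
\end{align*}
By \eqref{admiss}, $\PP_n^{\varrho_m}\in\cP_{m,n}$ for large $n$. By \eqref{hard}, $|\Phi_{12}|\ge tv_{2,n}$ under $\PP_n^{\varrho_2}$. Proposition \ref{lan} gives
\begin{align*}
\liminf_{n\to\infty}\cR_n^*(tv_{2,n})\ge2\,\cN\Bigl(-\frac{\tau_\theta\sqrt{\cI(A,\Phi_0)}}2+O(\iota)\Bigr).
\end{align*}
Let $\iota\to0$ and then $\theta\to1$. By {\bf[C1]}, the admissible points $\Phi_0$ are dense in $\cC_1$. Since $\cI$ is continuous, we may finally let $\cI(A,\Phi_0)\to\cI_*$.
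\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{qbic}}]
Since $\cK\ne\cD_2^2$, some unit vector $z\in V_2$ has $z^{\otimes2}\notin\cK-\Phi_*$. Take $A\in\cA_1$ and $\Phi=\Phi_*-\alpha_nz^{\otimes2}$, and let $\mu$ give mass $\alpha_n/2$ to each of the points $\pm z$. By \eqref{member}, this defines $\PP_n\in\cP_{2,n}$. By {\bf[C2]}, $\dist(\Sigma,\cS_1)\ge c_0\alpha_n$ with $c_0=\chi\dist(z^{\otimes2},\cK-\Phi_*)$.

The $Y_j$ are i.i.d. and centered, their covariance matrix is $\Sigma_*=A\Phi_*A^\top\in\cS_1$, and $\sup_n\EE e^{|Y_1|}<\infty$. Hence, with probability tending to one, no increment is truncated. Moreover, $\check\Sigma=n^{-1}\sum_jY_jY_j^\top=\Sigma_*+O_p(n^{-1/2})$. When there is no truncation and $\check\Sigma$ is positive definite, $\check\Sigma$ maximizes $\mathbf H_n$ over all positive definite matrices. On this event,
\begin{align*}
0\le\max_{\cS_2}\mathbf H_n-\max_{\cS_1}\mathbf H_n&\le\mathbf H_n(\check\Sigma)-\mathbf H_n(\Sigma_*)\\
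&=\frac n2\bigl\{\tr(\Sigma_*^{-1}\check\Sigma)-\log\det(\Sigma_*^{-1}\check\Sigma)-p\bigr\}=O_p(1).
\end{align*}
A penalty difference that tends to infinity therefore favors Model 1 with probability tending to one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{crit}}]
By Proposition \ref{Tprop} (i), $\mathbf{IC}_n(m^*)=q_{m^*}\pi_n+O_p(1)$. If $q_m>q_{m^*}$, then $\mathbf{IC}_n(m)\ge q_m\pi_n$ exceeds this value with probability tending to one. If $m\ne m^*$ and $q_m\le q_{m^*}$, then \eqref{sep} and Proposition \ref{Tprop} (ii) give $T_n(m)\ge b_n/C-O_p(1)$. Hence $\mathbf{IC}_n(m)/\pi_n\to\infty$ in probability. All these bounds are uniform and there are finitely many candidates, so the first assertion follows. The second follows in the same way from Proposition \ref{Tprop} (iii).
\end{proof}

\end{document}
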